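# Multi-Class Trade-offs without Retraining: A Bargaining Solution

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Classifiers trained for different class weights are combined by Nash bargaining between the classes, without using data.
- For exchangeable weights bounded by fixed class proportions, $n$ classifiers match retraining up to $1/(n+1)$ in expectation, for any learner and any number of classes.
- The constant is optimal, and voting with nonnegative weights can need exponentially many classifiers.

## Abstract

A multi-class learner can be retrained for any weighting of the classes, and each weighting gives a different trade-off between per-class accuracies. We ask how many classifiers must be trained in advance so that combining their predictions can replace retraining. We give a randomized combination rule that uses no data and applies to any learner. Suppose that $n$ classifiers are trained for random class weights, that a new weight vector is exchangeable with these, and that all weights are bounded by a fixed probability vector. Then the expected weighted accuracy of the rule is at most $1/(n+1)$ below that of retraining, for every number $l$ of classes and every test distribution. As $l$ grows, no rule that combines the same predictions has a better constant. Standard online learning arguments give order $n^{-1/2}$, and votes with nonnegative weights can need $e^{\Omega(l)}$ classifiers to reach a small constant loss.

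We deduce existence results for Pareto fronts. Every finite family of classifiers has a random pool of at most $l/\varepsilon$ members from which each member can be matched with expected worst-class shortfall at most $\varepsilon$. This size is optimal up to a factor $O(\log^2(1/\varepsilon))$ for small $\varepsilon$ and $l\ge 2\log_2(1/\varepsilon)+4$. A fixed pool of $O(l^2\log(2/\varepsilon)/\varepsilon)$ members covers the entire front.

*Keywords:* class-imbalanced learning, ensemble method, Pareto front, Nash bargaining, leave-one-out bound

## 1. Introduction

The class proportions and class importances that matter at deployment are often unknown at training time. One can wait until they are known, rebalance the data accordingly, and train again. Exploring the possible trade-offs in this way costs one training run per trade-off, and the number of distinct trade-offs can be exponential in the number of classes.

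He et al. [1] proposed to avoid this cost. They train a small pool of base learners with different random undersampling ratios, and obtain many trade-offs by letting subsets of the pool vote. Their analysis concerns the search for a good subset of a given pool. It leaves open the question on which the approach rests: *can a small pool do as well as retraining, and how large must it be?*

If the learner estimates class probabilities accurately, then one model with adjustable thresholds is enough [2]. A general learner offers no such structure. Its outputs for two nearby weightings may be unrelated, and with many classes a new weighting is typically far from all those in the pool.

We show that a small pool nevertheless suffices, provided that voting is replaced by a different rule. At each test point, the rule treats the base learners as items and the classes as agents who value them. The base predictions allocate these items. The rule adds one item for the new weighting, lets the classes bargain over all items, and predicts the class that receives the new one.

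We make the following contributions.

- We prove a deterministic leave-one-out inequality. If each member of a pool is replaced by the bargaining prediction of the others, then each class loses in total at most the largest weight that one member gives it (Theorem 1).
- For exchangeable weights bounded by a fixed probability vector, we deduce an expected loss of at most $1/(n+1)$ against retraining. With selection of a sub-ensemble, the same bound holds for the positive part of the loss (Theorem 2).
- We bound the pool size needed to cover the Pareto front of an arbitrary family of classifiers, when the combination may depend on the class distributions (Theorem 3). We give lower bounds for both problems (Theorem 4).
- We give an instance of Theorem 2 on which voting with nonnegative weights needs exponentially many members, even with optimal selection and threshold moving (Theorem 5).

Section 2 reviews earlier work. Section 3 states the problem and defines the rule. Section 4 gives the results and then their proofs, and Section 5 concludes.

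## 2. Related work

Provost and Fawcett [3] handle unknown binary costs by retaining the classifiers on the ROC convex hull. Approximate convex Pareto sets [4] extend this idea, but their size can be exponential in the number of objectives. Langford and Zadrozny [5] combine binary classifiers trained at several costs into a probability estimate. Narasimhan et al. [6] optimize a given multi-class metric by repeated cost-sensitive learning. Selective ensembles [7, 1] and parameter averaging [8] reuse a small pool, but do not give a guarantee against retraining an arbitrary learner.

Omnipredictors [9, 10] are single predictors that can be post-processed to compete with a hypothesis class under many losses. Multi-class tools and constructions appear in [11, 12]. They cover more losses than we do and are learned from labeled data. The standard boosting analyses bound the number of hypotheses used by a quantity of order $\varepsilon^{-2}$ or larger.

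The closest guarantees to Theorem 2 come from apprenticeship learning [13], coactive learning [14] and online inverse optimization [15]. These methods imitate a decision-maker under an unknown linear objective. Applied at each test point, they give a loss of order $n^{-1/2}$. Order $l\log n/n$ is known when the demonstrations are optimal for one hidden objective [16]. Our bound assumes no such optimality and has no factor depending on $l$.

Several ingredients are classical. Passing from a leave-one-out bound to an expected loss follows Haussler, Littlestone and Warmuth [17]. Our rule is a smoothed Nash bargaining solution [18], computed through a program of Eisenberg–Gale type [19, 20]. Preserving each agent's expected utility, instead of the allocation itself, is the reduced-form viewpoint of auction theory [21]. Lemma 2 consists of standard comparisons for substitutes. The bounds of Hsu et al. [22] on over-demand at equilibrium prices are similar in spirit to Theorem 1. Theorem 3(c) uses iterated sampling in the manner of Clarkson [23]. To our knowledge, Theorem 1 and its consequences for pool size are new.

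## 3. The proposed approach

### 3.1. Problem description

Let $P_1,\dots,P_l$ be the class-conditional distributions on a space $\mathcal X$. A classifier $g$ assigns to each $x$ a distribution $g(\cdot\mid x)$ on $[l]=\{1,\dots,l\}$. Its accuracy on class $y$ is
$$M_y(g)=\mathbb E_{x\sim P_y}\,g(y\mid x),$$
and we write $M(g)=(M_1(g),\dots,M_l(g))$.

Base classifiers are deterministic, and $h(x)$ denotes the predicted label. A *pool* is a list $Q=(h_1,\dots,h_n)$ of base classifiers. Following the terminology of [24], a *stack* of $Q$ is a classifier that depends on $x$ only through $(h_1(x),\dots,h_n(x))$. Random classifiers are assumed jointly measurable in their seed and in $x$. We write $a_+=\max(a,0)$.

We formalize two scenarios, motivated by those of [1].

**Scenario I: class weights.** The decision-maker has weights $w\in[0,1]^l$ and evaluates a classifier by
$$U_w(g)=\sum_y w_yM_y(g).$$
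For example, $w_y$ may be the test frequency of class $y$ times its importance.

Let $(w_0,h_0),\dots,(w_n,h_n)$ be exchangeable pairs of weights and base classifiers. The main example has independent, identically distributed $w_t$, with $h_t$ produced by any fixed learner from $w_t$, a common training set and an independent seed. We are given $w_0$ and the pairs with $t\ge1$. We must compete with $h_0$, which is never trained. The bounds involve
$$\kappa=\sum_{y=1}^l\mathbb E\max_{0\le t\le n}w_{t,y}.\tag{1}$$
If $w_{t,y}\le\rho\pi_y$ for a fixed probability vector $\pi$, then $\kappa\le\rho$.

**Scenario II: a point of the front.** The decision-maker wants the accuracy vector of a classifier $h$. For $k\in[l]$ and $a\in\mathbb R^l$, let $\sigma_k(a)$ be the mean of the $k$ largest numbers among $(a_1)_+,\dots,(a_l)_+$. Define
$$\Delta_k(h,Q)=\min_{g\text{ a stack of }Q}\sigma_k\big(M(h)-M(g)\big).\tag{2}$$
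Thus $\Delta_1$ is the shortfall on the worst class, and $\Delta_l$ is the average shortfall. A gain on one class never offsets a loss on another.

### 3.2. The bargaining ensemble

Fix a smoothing parameter $\eta\in(0,1]$. Let $\xi_1,\dots,\xi_l$ be independent and uniform on $[1,1+\eta]$. For $a\in(0,\infty)^l$, put
$$\varphi(a)=\mathbb E\max_j\xi_ja_j.$$
The symbol $\circ$ denotes the coordinatewise product.

---

**Algorithm 1** Bargaining ensemble

**Input:** New weights $w_0$; pool weights $w_t$ and predicted labels $z_t=h_t(x)$ for $t=1,\dots,n$.

**Output:** A label.

1. Set $v_{t,j}=w_{t,j}+\eta$ for $0\le t\le n$ and $j\in[l]$.
2. Set $d_j=\sum_{t=1}^n v_{t,j}\mathbb 1_{[z_t=j]}$.
3. Find the $\lambda\in(0,\infty)^l$ that minimizes the strictly convex function
$$\sum_{t=0}^n\varphi(v_t\circ\lambda)-\langle d,\lambda\rangle-\sum_j\ln\lambda_j.\tag{3}$$
4. Draw $\xi$ and return $\arg\max_j\xi_jv_{0,j}\lambda_j$.

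---

Let $B_\eta\big(w_0;(w_t,z_t)_{t\in[n]}\big)$ be the distribution of the output, and let $B=\lim_{\eta\downarrow0}B_\eta$. Lemma 1 shows that the minimizer and the limit exist. The rule is symmetric in the pool and is also defined for $n=0$.

To interpret (3), ignore the smoothing and let class $j$ value item $t$ at $w_{t,j}$. Giving item $t$ to class $z_t$ for each $t\ge1$ yields the utilities $d_j$. The classes now divide all $n+1$ items so as to maximize the product of their gains over $d$. Program (3) is the dual of this problem. If all weights equal one, the result is the smoothed vote frequency $(\#\{t:z_t=j\}+1/l)/(n+1)$.

For $S\subseteq[n]$, define the *selective bargaining ensemble*
$$g_S(\cdot\mid x)=B\big(w_0;(w_t,h_t(x))_{t\in S}\big).$$

## 4. Theoretical analysis

### 4.1. Theoretical results

All our upper bounds follow from one inequality.

**Theorem 1.** *Let $N\ge1$, $w_1,\dots,w_N\in[0,1]^l$ and $z_1,\dots,z_N\in[l]$. Put $p_t=B\big(w_t;(w_s,z_s)_{s\ne t}\big)$. Then, for every class $y$,*
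$$\sum_{t=1}^N w_{t,y}\big(\mathbb 1_{[z_t=y]}-p_t(y)\big)\le\max_t w_{t,y}.\tag{4}$$
*For $B_\eta$ in place of $B$, the same holds with $6\eta N$ added to the right side.*

*Proof sketch.* Fix $y$. Consider a reference problem in which all labels are known, but the claim of class $y$ is reduced by the largest value it has for one item. We show that whatever share of item $t$ class $y$ receives in this problem, it also receives when $z_t$ is hidden. The same reference problem serves for every $t$, so the reduction is paid only once. $\square$

**Theorem 2.** *In Scenario I, the following hold.*

*(a) For every point $x$ and every class $y$,*
$$\mathbb E\Big[w_{0,y}\big(\mathbb 1_{[h_0(x)=y]}-g_{[n]}(y\mid x)\big)\Big]\le\frac{\mathbb E\max_{0\le t\le n}w_{t,y}}{n+1}.$$
*Consequently, for all $P_1,\dots,P_l$,*
$$\mathbb E\big[U_{w_0}(h_0)-U_{w_0}(g_{[n]})\big]\le\frac{\kappa}{n+1}.$$

*(b) For all $P_1,\dots,P_l$,*
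$$\mathbb E\Big[\Big(U_{w_0}(h_0)-\max_{S\subseteq[n]}U_{w_0}(g_S)\Big)_+\Big]\le\frac{\kappa}{n+1}.$$

*(c) If the $w_t$ are independent and uniform on the probability simplex, then $\kappa\le1+\ln(n+1)$.*

**Remark 1.** The ensemble in (a) uses neither data nor the distribution of the weights. Its guarantee therefore survives any shift in the test distribution. In case (c), $U_{w_0}$ is the ordinary accuracy under uniformly random class proportions.

Part (a) allows gains at some weights to offset losses at others, whereas part (b) does not. The subset in (b) can be chosen on an independent validation set with $m_y$ examples of class $y$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the empirically best subset loses at most an additional
$$\Big(2\ln(2^{n+1}/\delta)\sum_y w_{0,y}^2/m_y\Big)^{1/2}.$$

We next turn to Scenario II, where no weights are given.

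**Theorem 3.** *Fix $P_1,\dots,P_l$ and $k\in[l]$.*

*(a) If $h_0,\dots,h_n$ are exchangeable base classifiers, then*
$$\mathbb E\,\Delta_k\big(h_0,(h_1,\dots,h_n)\big)\le\frac{l}{k(n+1)}.$$

*(b) For every finite nonempty family $\mathcal H$ of base classifiers and every $n$, there is a random pool $Q\in\mathcal H^n$ such that $\mathbb E\,\Delta_k(h,Q)\le l/(k(n+1))$ for each $h\in\mathcal H$.*

*(c) For every family $\mathcal H$ of base classifiers and every $\varepsilon\in(0,1)$, there is a fixed pool $Q$ of at most*
$$\frac{4l}{k\varepsilon}\big(1+l\log_2\lceil2/\varepsilon\rceil\big)$$
*members of $\mathcal H$ such that $\Delta_k(h,Q)\le\varepsilon$ for all $h\in\mathcal H$.*

The stacks in Theorem 3, and the pools in (b) and (c), may depend on the class distributions. The following lower bounds allow this dependence too.

**Theorem 4.**

*(a) Let $n\ge1$, $K\ge2$ and $l=K(n+1)$. There is an instance of Scenario I with all $w_{t,y}\le1/l$ in which every choice of a stack $g$ of the pool satisfies*
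$$\mathbb E\big[U_{w_0}(h_0)-U_{w_0}(g)\big]\ge\frac{1-1/K}{n+1}.$$
*The same lower bound holds for $\mathbb E\,\Delta_l(h_0,(h_1,\dots,h_n))$. Both bounds, divided by $e$, hold for an instance with independent, identically distributed pairs.*

*(b) Let $0<\varepsilon\le2^{-9}$, $m=2\lceil\log_2(1/\varepsilon)\rceil+2$, $l\ge m$ and $k\in[l]$. There are class distributions and a finite family $\mathcal H$ such that every random pool $Q$ of at most $l/(128km^2\varepsilon)$ members has $\mathbb E\,\Delta_k(h,Q)>\varepsilon$ for some $h\in\mathcal H$.*

**Remark 2.** Part (a) shows that the constant in Theorem 2 cannot be improved uniformly in $l$. Part (b) shows that, in its range, the pool size $l/(k\varepsilon)$ from Theorem 3(b) is optimal up to $O(\log^2(1/\varepsilon))$. For a fixed pool, a gap of a factor $l$, times logarithms of $1/\varepsilon$, remains. When $l\ge m$ is polylogarithmic in $1/\varepsilon$, the optimal size of a fixed pool is thus $\varepsilon^{-1+o(1)}$.

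Finally, we compare bargaining with voting. A *monotone vote* has the form
$$x\mapsto\arg\max_j\ \psi_j\Big(\sum_{t=1}^n\alpha_t\mathbb 1_{[h_t(x)=j]}\Big),$$
where $\alpha$ is a probability vector, each $\psi_j$ is nondecreasing, and ties are broken in a fixed order. For base learners with hard outputs, this includes the selective ensembles of [1], followed by any class-wise positive rescaling or threshold moving.

**Theorem 5.** *For every $l\ge2$ and $n\ge1$, there is an instance of Scenario I with independent, identically distributed pairs and all $w_{t,y}\le1/l$ in which*
$$\mathbb E\Big[U_{w_0}(h_0)-\max_{g\text{ a monotone vote}}U_{w_0}(g)\Big]\ge\frac1{64}-\frac14\sqrt{\frac{\ln n}{2l}}.$$

Thus voting loses at least $1/128$ whenever $n\le e^{l/512}$, while bargaining loses at most $1/(n+1)$ on the same instance.

**Remark 3.** A bound independent of $l$ is impossible for general cost matrices. Let the class be uniform on $\{0,1\}^{n+1}$, and let task $t$ reward a correct $t$-th bit. Let $h_t$ report this bit and set all other bits to zero. Every stack of the other $n$ classifiers then loses $1/2$ on task $t$.

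### 4.2. Proofs

#### 4.2.1. Proof of Theorem 1

Fix $\eta$ and put $v_{t,j}=w_{t,j}+\eta$. For $a\in(0,\infty)^l$, say that $j$ *wins at $a$* if it maximizes $\xi_ja_j$. The winner is almost surely unique. Hence the convex function $\varphi$ is differentiable, with partial derivatives
$$q_j(a)=\mathbb E\big[\xi_j\mathbb 1_{[j\text{ wins at }a]}\big].$$
Define
$$u_j(\lambda)=\sum_{t=1}^Nv_{t,j}\,q_j(v_t\circ\lambda),\qquad D_j=\sum_{t=1}^Nv_{t,j}\mathbb 1_{[z_t=j]},$$
and, for $b\in\mathbb R^l$,
$$F_b(\lambda)=\sum_{t=1}^N\varphi(v_t\circ\lambda)-\langle b,\lambda\rangle-\sum_j\ln\lambda_j.$$
We use two lemmas, which are proved after the theorem.

**Lemma 1.** *If $b\le D$ coordinatewise, then $F_b$ has a unique minimizer $\lambda[b]\in(0,\infty)^l$. It is the unique positive solution of*
$$u_j(\lambda)=b_j+1/\lambda_j\qquad(j\in[l]).\tag{5}$$
*Moreover, $B_\eta$ converges pointwise as $\eta\downarrow0$, and both $B_\eta$ and $B$ are Borel functions.*

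**Lemma 2.** *Let $\lambda,\lambda'\in(0,\infty)^l$.*

*(i) If $j$ maximizes $\lambda'_j/\lambda_j$, then $q_j(v_t\circ\lambda')\ge q_j(v_t\circ\lambda)$ for every $t$.*

*(ii) If $A=\{j:\lambda'_j<\lambda_j\}$, then $\sum_{j\in A}\lambda_ju_j(\lambda')\le\sum_{j\in A}\lambda_ju_j(\lambda)$.*

Fix a class $y$, and let $e_j$ denote the $j$-th unit vector. Define the reference solution by
$$c=(1+\eta)\max_tv_{t,y},\qquad\lambda^*=\lambda[D-ce_y].$$
When $z_t$ is hidden, Algorithm 1 computes
$$\lambda^t=\lambda[D-v_{t,z_t}e_{z_t}].$$
Here we use that the first sum in (3) includes the item whose label is hidden. We claim that
$$q_y(v_t\circ\lambda^t)\ge q_y(v_t\circ\lambda^*)\qquad\text{for every }t.\tag{6}$$

Fix $t$ and write $z=z_t$. If the right side of (6) is zero, there is nothing to prove. Otherwise $y$ wins at $v_t\circ\lambda^*$ with positive probability, and so
$$\lambda^*_zv_{t,z}\le(1+\eta)\lambda^*_yv_{t,y}\le c\lambda^*_y.\tag{7}$$

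*Step 1: $\lambda^t_y\ge\lambda^*_y$.* Let $A=\{j:\lambda^t_j<\lambda^*_j\}$, and suppose that $y\in A$. By Lemma 2(ii) and (5),
$$
\begin{aligned}
0&\ge\sum_{j\in A}\lambda^*_j\big(u_j(\lambda^t)-u_j(\lambda^*)\big)\\
&=\sum_{j\in A}\Big(\frac{\lambda^*_j}{\lambda^t_j}-1\Big)+\Big(c\lambda^*_y-\mathbb 1_{[z\in A]}\lambda^*_zv_{t,z}\Big).
\end{aligned}
$$
The last sum is positive because $A$ is nonempty. The final bracket is nonnegative by (7). This is a contradiction.

*Step 2: $y$ maximizes $\lambda^t_j/\lambda^*_j$.* Suppose not, and let $j\ne y$ be a maximizer. By Step 1, $\lambda^t_j>\lambda^*_j$. Then (5) gives
$$u_j(\lambda^t)\le D_j+1/\lambda^t_j<D_j+1/\lambda^*_j=u_j(\lambda^*).$$
But Lemma 2(i) gives $u_j(\lambda^t)\ge u_j(\lambda^*)$, a contradiction.

Step 2 and Lemma 2(i) prove (6). Multiplying (6) by $v_{t,y}$ and summing over $t$, we obtain
$$\sum_tv_{t,y}\,q_y(v_t\circ\lambda^t)\ge u_y(\lambda^*)>D_y-c.\tag{8}$$

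It remains to remove the smoothing. Let $p^\eta_t$ be the prediction of $B_\eta$ for item $t$. Then $q_y(v_t\circ\lambda^t)\le(1+\eta)p^\eta_t(y)$. Also $(1+\eta)(w+\eta)\le w+3\eta$ for $w\in[0,1]$. Thus (8) implies
$$\sum_tw_{t,y}p^\eta_t(y)+3\eta N\ge\sum_tw_{t,y}\mathbb 1_{[z_t=y]}-\max_tw_{t,y}-3\eta.$$
This proves the statement for $B_\eta$. Letting $\eta\downarrow0$ proves (4). $\square$

*Proof of Lemma 1.* We have $\varphi(a)\ge(1+\eta/2)\max_ja_j$. Since $b\le D$ and $v_{t,j}\ge\eta$,
$$
\begin{aligned}
F_b(\lambda)&\ge\sum_t\big(\varphi(v_t\circ\lambda)-v_{t,z_t}\lambda_{z_t}\big)-\sum_j\ln\lambda_j\\
&\ge\frac{\eta^2}{2}\max_j\lambda_j-\sum_j\ln\lambda_j.
\end{aligned}
$$
The sublevel sets of $F_b$ are therefore compact subsets of $(0,\infty)^l$. As $F_b$ is differentiable and strictly convex, it has exactly one stationary point, which is its minimizer. Stationarity is (5). This covers program (3), since $d\le D$ for any choice of the missing label.

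For $r\in\{0,1\}$, the quantity $\mathbb E[\xi_j^r\mathbb 1_{[j\text{ wins at }a]}]$ equals
$$\frac1\eta\int_1^{1+\eta}s^r\prod_{i\ne j}\min\Big\{1,\Big(\frac{sa_j/a_i-1}{\eta}\Big)_+\Big\}\,ds.$$
The integrand is piecewise polynomial in $s$, with breakpoints and coefficients rational in $(a,\eta)$. Hence the integral is a semialgebraic function of $(a,\eta)$.

We use two standard facts [25]. A function defined by a first-order formula in semialgebraic data is semialgebraic. A bounded semialgebraic function of one variable has one-sided limits. By the first fact, the unique solution of (5), and hence $B_\eta$, is semialgebraic in $\eta$ and the weights. In particular it is Borel. By the second fact, the limit $B$ exists, and it is Borel as a pointwise limit. $\square$

*Proof of Lemma 2.* Fix an item $t$ and a value of $\xi$ without ties.

(i) If $j$ wins at $v_t\circ\lambda$, then it wins at $v_t\circ\lambda'$, because its score is multiplied by the largest factor. Multiply by $\xi_j$ and take expectations.

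(ii) Suppose that $j\in A$ wins at $v_t\circ\lambda'$. For each $i\notin A$,
$$\xi_jv_{t,j}\lambda_j>\xi_jv_{t,j}\lambda'_j\ge\xi_iv_{t,i}\lambda'_i\ge\xi_iv_{t,i}\lambda_i.$$
So the winner at $v_t\circ\lambda$ also lies in $A$, and its score is at least $\xi_jv_{t,j}\lambda_j$. In every case, therefore,
$$\sum_{j\in A}\xi_jv_{t,j}\lambda_j\mathbb 1_{[j\text{ wins at }v_t\circ\lambda']}\le\sum_{j\in A}\xi_jv_{t,j}\lambda_j\mathbb 1_{[j\text{ wins at }v_t\circ\lambda]}.$$
Take expectations and sum over $t$. $\square$

#### 4.2.2. Proof of Theorem 2

For an index $t$ and an index set $S$ not containing $t$, put
$$g_{t,S}(\cdot\mid x)=B\big(w_t;(w_s,h_s(x))_{s\in S}\big).$$

(a) Apply Theorem 1 to the $n+1$ pairs $(w_t,h_t(x))$. The pairs are exchangeable and $B$ is symmetric in the pool, so all summands in (4) have the same expectation. This gives the first inequality. Integrating it against $P_y$ and summing over $y$ gives the second.

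(b) Let $T$ be a nonempty index set. Apply (4) to $T$ at every $x$, integrate against $P_y$, and sum over $y$. This gives the deterministic inequality
$$\sum_{t\in T}\big(U_{w_t}(h_t)-U_{w_t}(g_{t,T\setminus\{t\}})\big)\le\sum_y\max_{t\in T}w_{t,y}.\tag{9}$$
Now let
$$\delta_t=U_{w_t}(h_t)-\max_{S\subseteq\{0,\dots,n\}\setminus\{t\}}U_{w_t}(g_{t,S}),$$
and take $T=\{t:\delta_t>0\}$. For $t\in T$, the set $T\setminus\{t\}$ is one of the candidates in this maximum. Hence (9) yields
$$\sum_{t=0}^n(\delta_t)_+\le\sum_y\max_{0\le t\le n}w_{t,y},$$
which also holds when $T$ is empty. By exchangeability, $(n+1)\,\mathbb E(\delta_0)_+\le\kappa$.

(c) Write $w_{t,y}=Z_{t,y}/\sum_jZ_{t,j}$ with independent standard exponential variables $Z_{t,j}$. Each denominator has mean $l$ and is independent of the normalized vectors. Thus $lw_{t,y}=\mathbb E[Z_{t,y}\mid w_0,\dots,w_n]$. By Jensen's inequality,
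$$l\,\mathbb E\max_tw_{t,y}\le\mathbb E\max_tZ_{t,y}=\sum_{i=1}^{n+1}\frac1i\le1+\ln(n+1).$$
Sum over $y$ and divide by $l$. $\square$

#### 4.2.3. Proof of Theorem 3

(a) Let $C_k=\{w:0\le w_y\le1/k,\ \sum_yw_y\le1\}$, so that $\sigma_k(a)=\max_{w\in C_k}\langle w,a\rangle$. Fix $h_0,\dots,h_n$, and let $Q_t$ be the pool obtained by omitting $h_t$.

A stack of $Q_t$ is specified by one distribution on $[l]$ for each of finitely many prediction patterns. The stacks therefore form a compact convex set on which $M$ is linear. By the minimax theorem, there is $w_t\in C_k$ with
$$\Delta_k(h_t,Q_t)=\min_{g\text{ a stack of }Q_t}\big(U_{w_t}(h_t)-U_{w_t}(g)\big).$$
Assign these weights to the classifiers and take $T=\{0,\dots,n\}$. The weights do not depend on $x$, so $g_{t,T\setminus\{t\}}$ is a stack of $Q_t$. Inequality (9) gives
$$\sum_{t=0}^n\Delta_k(h_t,Q_t)\le\sum_y\max_tw_{t,y}\le\frac lk.$$
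This holds for every list of classifiers, and exchangeability proves (a).

(b) Consider the finite zero-sum game in which one player chooses $Q\in\mathcal H^n$, the other chooses $h\in\mathcal H$, and the first pays $\Delta_k(h,Q)$. Against any distribution $\mu$ of $h$, the strategy $Q\sim\mu^n$ pays at most $l/(k(n+1))$ by (a). The minimax theorem gives one distribution of $Q$ that achieves this against every $h$.

(c) Divide $[0,1]^l$ into $\lceil2/\varepsilon\rceil^l$ cubes of side at most $\varepsilon/2$. Choose one representative from $\mathcal H$ for each cube that contains the accuracy vector of a member. Call a representative *covered* if its shortfall $\Delta_k$ against the current pool is at most $\varepsilon/2$. Enlarging the pool never increases a shortfall.

Put $n=\lfloor4l/(k\varepsilon)\rfloor$. Apply (a) to independent uniform draws from the uncovered representatives. Some pool of $n$ members gives them mean shortfall below $\varepsilon/4$. Adding these members covers more than half of them, by Markov's inequality. All representatives are therefore covered after at most $1+l\log_2\lceil2/\varepsilon\rceil$ rounds. Finally, $\sigma_k$ is $1$-Lipschitz in the maximum norm, so every $h\in\mathcal H$ has shortfall at most $\varepsilon$. $\square$

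#### 4.2.4. Proof of Theorem 4

(a) Let $\mathcal X=[l]$, and let $P_y$ be the point mass at $y$. Partition $[l]$ into $n+1$ blocks of size $K$. For a block $I$, let $w^I=\mathbb 1_I/l$. Let $h^I(x)=x$ for $x\in I$, and $h^I(x)=1$ otherwise. List the pairs $(w^I,h^I)$ in uniformly random order.

Every pool member is constant on the block $I$ of the pair with index $0$. Hence every stack $g$ is constant on $I$, and $\sum_{y\in I}M_y(g)\le1$. The same sum equals $K$ for $h_0$. The loss is therefore at least
$$\frac{K-1}{l}=\frac{1-1/K}{n+1}.$$
Since $w^I\in C_l$, the same bound holds for $\Delta_l$.

Now draw the pairs independently and uniformly instead. The block of $h_0$ is missing from the pool with probability $(1-1/(n+1))^n\ge1/e$. Otherwise the loss is still nonnegative, because $h_0$ is perfect on its block.

(b) Put $r=\lceil\log_2(1/\varepsilon)\rceil$, so that $m=2r+2$. The assumption on $\varepsilon$ gives $1/(8m\varepsilon)\ge2$. Let $N$ be the largest even integer not exceeding $1/(8m\varepsilon)$. Then
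$$\frac1{16m\varepsilon}\le N\le2^r\le\binom{2r}{r}.$$

*A problem with $m$ classes.* Choose distinct $r$-element subsets $R_1,\dots,R_N$ of $[2r]$ that form $N/2$ complementary pairs. The classes are $[2r]\cup\{+,-\}$, and the points are $(t,\tau)\in[N]\times\{+,-\}$. A class $\tau\in\{+,-\}$ is uniform on the points with second coordinate $\tau$. A class $j\in[2r]$ is uniform on the points $(t,\tau)$ with $j\in R_t$. Every class is thus uniform on exactly $N$ points.

For $s\in[N]$, define
$$h_s(t,\tau)=\begin{cases}\tau,&t=s,\\ \min(R_t\setminus R_s),&t\ne s,\end{cases}$$
and let $Y_s=([2r]\setminus R_s)\cup\{+,-\}$. At each of the $2N$ points, $h_s$ predicts a class of $Y_s$ that has mass $1/N$ there. So $\sum_{y\in Y_s}M_y(h_s)=2$.

Let $g$ be any classifier with the same output distribution at $(s,+)$ and $(s,-)$. The only class of $Y_s$ with mass at $(s,\tau)$ is $\tau$. These two points therefore contribute at most $1/N$ together to $\sum_{y\in Y_s}M_y(g)$. Every other point contributes at most $1/N$. Hence
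$$\sum_{y\in Y_s}\big(M_y(h_s)-M_y(g)\big)\ge\frac1N.\tag{10}$$
No $h_t$ with $t\ne s$ distinguishes $(s,+)$ from $(s,-)$.

*A problem with $l$ classes.* Take $L=\lfloor l/m\rfloor$ disjoint copies of this problem, and put each remaining class on a point of its own. Let $b=\min\{\lceil k/m\rceil,L\}$. Form $G=\lfloor L/b\rfloor$ disjoint groups of $b$ copies each. Then $k\le2bm$ and $G\ge l/(4mb)\ge l/(4mk)$.

For each group and each $s\in[N]$, include in $\mathcal H$ the classifier that acts as $h_s$ on every copy in the group and is constant elsewhere. Thus
$$|\mathcal H|=GN\ge\frac{l}{64km^2\varepsilon}.$$

Suppose that a pool omits such a classifier $h$. Then every stack of the pool satisfies (10) in each of the $b$ copies of its group. The total deficit is at least $b/N$ on a set of at most $bm$ classes. The indicator of this set, divided by $2bm$, belongs to $C_k$. Therefore
$$\Delta_k(h,Q)\ge\frac1{2mN}\ge4\varepsilon.$$
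A random pool of at most $|\mathcal H|/2$ members omits some fixed $h$ with probability at least $1/2$. For this $h$, we get $\mathbb E\,\Delta_k(h,Q)\ge2\varepsilon$. $\square$

#### 4.2.5. Proof of Theorem 5

Let $\mathcal X=\{(i,j)\in[l]^2:i\ne j\}$, and let $P_i$ be uniform on the points with first coordinate $i$. Let $S_0,\dots,S_n$ be independent subsets of $[l]$, each containing every class independently with probability $1/4$. Put
$$w_t=\mathbb 1_{S_t}/l,\qquad h_t(i,j)=\begin{cases}i,&i\in S_t,\\ j,&i\notin S_t.\end{cases}$$
The classifier $h_0$ is perfect on the classes in $S_0$. So the loss of a vote is $E/(l(l-1))$, where $E$ counts its errors on the points $(i,j)$ with $i\in S_0$.

Fix a monotone vote and put $f_i=\sum_{t=1}^n\alpha_t\mathbb 1_{[i\in S_t]}$. At the point $(i,j)$, the classes $i$ and $j$ have vote shares $f_i$ and $1-f_i$. At $(j,i)$, their shares are $1-f_j$ and $f_j$.

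Suppose that $f_i+f_j\le1$. Passing from $(i,j)$ to $(j,i)$ then does not decrease the share of $i$ and does not increase that of $j$. If $i$ beats $j$ at the first point, it also does so at the second. The vote therefore errs on at least one of the two points.

Write $s=|S_0|$. It follows that
$$E\ge\sum_{\{i,j\}\subseteq S_0}(1-f_i-f_j)\ge\binom s2-(s-1)_+\max_{t\in[n]}|S_0\cap S_t|.$$
The right side does not depend on the vote.

Given $S_0$, each $|S_0\cap S_t|$ is binomial with parameters $s$ and $1/4$. By Hoeffding's lemma, the expected maximum is at most $s/4+\sqrt{(l\ln n)/2}$. Moreover, $\mathbb E[s(s-1)]=l(l-1)/16$ and $\mathbb E(s-1)_+\le(l-1)/4$. The expectation of the right side is thus at least
$$\frac{l(l-1)}{64}-\frac{l-1}{4}\sqrt{\frac{l\ln n}{2}}.$$
Dividing by $l(l-1)$ completes the proof. $\square$

## 5. Conclusion

A small pool of rebalanced classifiers can replace retraining, as the method of He et al. presupposes, if its predictions are combined by bargaining. For exchangeable class weights bounded by fixed class proportions, the expected loss is at most $1/(n+1)$. This holds for every learner and every number of classes, and the constant is optimal. Monotone voting admits no such guarantee.

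Two questions remain open. We do not know whether a fixed pool of $O(l/(k\varepsilon))$ members can cover the whole front at once, which would remove the extra factor in Theorem 3(c). We also do not know whether a subset as good as the one in Theorem 2(b) can be found without exhaustive search.

## References

[1] He, Y.X., Liu, D.X., Lyu, S.H., Qian, C., Zhou, Z.H., 2024. Multi-class imbalance problem: A multi-objective solution. Information Sciences, 121156.

[2] Elkan, C., 2001. The foundations of cost-sensitive learning, in: IJCAI.

[3] Provost, F., Fawcett, T., 2001. Robust classification for imprecise environments. Machine Learning 42, 203–231.

[4] Diakonikolas, I., Yannakakis, M., 2008. Succinct approximate convex Pareto curves, in: SODA.

[5] Langford, J., Zadrozny, B., 2005. Estimating class membership probabilities using classifier learners, in: AISTATS.

[6] Narasimhan, H., Ramaswamy, H.G., Tavker, S.K., Khurana, D., Netrapalli, P., Agarwal, S., 2022. Consistent multiclass algorithms for complex metrics and constraints. arXiv:2210.09695.

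[7] Zhou, Z.H., Wu, J., Tang, W., 2002. Ensembling neural networks: Many could be better than all. Artificial Intelligence 137, 239–263.

[8] Ramé, A., et al., 2023. Rewarded soups: Towards Pareto-optimal alignment by interpolating weights fine-tuned on diverse rewards, in: NeurIPS.

[9] Gopalan, P., Kalai, A.T., Reingold, O., Sharan, V., Wieder, U., 2022. Omnipredictors, in: ITCS.

[10] Gopalan, P., Hu, L., Kim, M.P., Reingold, O., Wieder, U., 2023. Loss minimization through the lens of outcome indistinguishability, in: ITCS.

[11] Zhao, S., Kim, M.P., Sahoo, R., Ma, T., Ermon, S., 2021. Calibrating predictions to decisions: A novel approach to multi-class calibration, in: NeurIPS.

[12] Hu, L., Tian, K., Yang, C., 2026. Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577.

[13] Abbeel, P., Ng, A.Y., 2004. Apprenticeship learning via inverse reinforcement learning, in: ICML.

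[14] Shivaswamy, P., Joachims, T., 2012. Online structured prediction via coactive learning, in: ICML.

[15] Bärmann, A., Pokutta, S., Schneider, O., 2017. Emulating the expert: Inverse optimization through online learning, in: ICML.

[16] Gollapudi, S., Guruganesh, G., Kollias, K., Manurangsi, P., Paes Leme, R., Schneider, J., 2021. Contextual recommendations and low-regret cutting-plane algorithms, in: NeurIPS.

[17] Haussler, D., Littlestone, N., Warmuth, M.K., 1994. Predicting {0,1}-functions on randomly drawn points. Information and Computation 115, 248–292.

[18] Nash, J.F., 1950. The bargaining problem. Econometrica 18, 155–162.

[19] Eisenberg, E., Gale, D., 1959. Consensus of subjective probabilities: The pari-mutuel method. Annals of Mathematical Statistics 30, 165–168.

[20] Vazirani, V.V., 2012. The notion of a rational convex program, and an algorithm for the Arrow–Debreu Nash bargaining game. Journal of the ACM 59(2).

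[21] Border, K.C., 1991. Implementation of reduced form auctions: A geometric approach. Econometrica 59, 1175–1187.

[22] Hsu, J., Morgenstern, J., Rogers, R., Roth, A., Vohra, R., 2016. Do prices coordinate markets?, in: STOC.

[23] Clarkson, K.L., 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. Journal of the ACM 42, 488–499.

[24] Wolpert, D.H., 1992. Stacked generalization. Neural Networks 5, 241–259.

[25] Bochnak, J., Coste, M., Roy, M.F., 1998. Real Algebraic Geometry. Springer, Berlin.
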